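\documentclass[a4paper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\var}{\mathsf{var}}
\newcommand{\adw}{\mathsf{adw}}
\newcommand{\ce}{\mathsf{ce}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\fix}{\mathsf{fix}}

\title{A Compilation Dichotomy for CNF-formulas Parameterized by Neighborhood Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Mengel showed that CNF formulas parameterized by incidence neighborhood diversity have no fixed-parameter compilation into decomposable negation normal form (DNNF). We determine to which formula structures such lower bounds extend. The \emph{type} of a formula is a hypergraph $H$ that records which groups of variables occur in which groups of clauses. Let $w$ be the largest adaptive width of a hypergraph formed by a subset of the edges of $H$. We show unconditionally that
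\begin{itemize}
\item for every fixed $H$, some formulas of type $H$ and size $n$ need DNNF size $n^{w-o(1)}$,
\item every formula of type $H$, size $n$ and neighborhood diversity $k$ has a DNNF, not necessarily deterministic, of size $2^{O(k^2)}n^{O(w\sqrt{\log 2w})}$, and
\item there are types with arbitrarily large $w$ for which size $n^{\Omega(w\sqrt{\log w})}$ is necessary.
\end{itemize}
Thus the formulas with types in a given class have fixed-parameter size DNNFs if and only if $w$ is bounded on the class. We also construct such a class whose fractional hypertree width is unbounded.
\end{abstract}

\section{Introduction}

In knowledge compilation one translates a CNF formula, once and possibly at high cost, into a form on which later queries are cheap. Circuits in decomposable negation normal form (DNNF)~\cite{Darwiche01} are among the most succinct target languages~\cite{DarwicheM02}, so lower bounds on their size apply to most compilers at once.

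Whether a formula has a small DNNF depends strongly on its incidence graph. Formulas of size $n$ compile into size $2^{O(k)}n$ if this graph has treewidth $k$, and into size $n^{O(k)}$ if it has cliquewidth $k$~\cite{BovaCMS15}. Mengel~\cite{Mengel16} proved that the second exponent has to grow with $k$. This remains true for the much more restrictive neighborhood diversity, where he obtained the bound $n^{\Omega(\sqrt k)}$. He traced the phenomenon to the possibility of adding twins, that is, vertices with the same neighborhood as existing ones, and asked which kinds of dense incidence graphs still allow efficient compilation.

A formula of small neighborhood diversity arises from a small hypergraph, its \emph{type}, by expanding each vertex into a set of variables and each edge into a set of clauses. The bound of~\cite{Mengel16} is proved for one family of types. It cannot hold for all large types, since $\beta$-acyclic formulas have polynomial size DNNFs~\cite{Capelli17}. This paper asks which types admit such a lower bound and how large the exponent can be for each of them.

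The answer is given by a hereditary version of Marx's adaptive width~\cite{Marx11}, which we call $\beta$-adaptive width and denote by $w$. We show that the optimal exponent of every type lies between $w$ and $O(w\sqrt{\log 2w})$, and that both ends are attained up to constant factors. In particular, a lower bound with unbounded exponent exists for a class of types exactly if $w$ is unbounded on it.

The exponent $w$ is achieved by formulas with clauses of logarithmic length. Our main contributions concern what long clauses can add to this. We construct formulas in which they raise the exponent by a factor of order $\sqrt{\log w}$, and we prove that they never do more. The difficulty in the second statement is that clauses list \emph{forbidden} assignments. The allowed assignments of a group of long clauses are too many to tabulate, and a DNNF cannot subtract the forbidden ones.

\paragraph{Related work.}

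For constraints given by their \emph{allowed} tuples, that is, for join queries, Berkholz and Vinall-Smeeth~\cite{BerkholzV25} proved that bounded submodular width characterizes fixed-parameter size for the multivalued analogue of DNNF. By~\cite{Marx13} this is the same as bounded adaptive width. Schoell and Vinall-Smeeth~\cite{SchoellV26} sharpened the lower bounds using a game for adaptive width. Our Theorem~\ref{thm:lower} should be read as the boolean counterpart of these bounds. It uses random relations as in~\cite{BerkholzV25} and rectangles as in~\cite{BovaCMS16}. Its additional point is that the circuit may take apart the variables that belong to one vertex of the type.

For forbidden tuples, small circuits were known under bounded cliquewidth or MIM-width~\cite{BovaCMS15}, $\beta$-acyclicity~\cite{Capelli17}, and bounded $\beta$-fractional hyperorder width~\cite{CapelliI24}. The last measure demands a single elimination order that is good for all subsets of the edges. Frisk and Koutris~\cite{FriskK26} beat it for enumeration on cycles by combining several orders, and leave general hypergraphs open. Inclusion--exclusion can treat every subset of the edges separately~\cite{ZhaoFOK24}, but it yields a count and not a DNNF. To our knowledge, fixed-parameter size DNNFs were not known even for types of bounded $\beta$-hypertree width. All the conditions just listed imply bounded fractional hypertree width~\cite{GottlobP04,CarbonnelRZ20,FriskK26}, and we show that ours does not.

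Our separator lemma builds on earlier techniques. Cost functions and their rounding are adapted from Marx's treatment of the function $b^*$ in~\cite{Marx13}. The minimax step from adaptive width to fractional separators appears in work of Lanzinger~\cite{Lanzinger26}. The factor $\sqrt{\log w}$ comes from the theorem of Arora, Rao and Vazirani~\cite{AroraRV09}; compare its use for vertex separators in~\cite{FeigeHL08}.

\section{Preliminaries}

We write $[m]:=\{1,\ldots,m\}$. Logarithms are binary unless a base is given. For a weight function $\mu$ we set $\mu(S):=\sum_{v\in S}\mu(v)$.

In a hypergraph $H=(V,E)$, the set $E$ and all edges are nonempty, and every vertex lies in an edge. Two vertices are \emph{neighbors} if they share an edge. Paths, components and tree decompositions refer to the resulting graph, so every edge of $H$ is contained in some bag of every tree decomposition. A \emph{separation} is a partition $(A,S,B)$ of $V$, possibly with empty parts, in which no vertex of $A$ has a neighbor in $B$. It is \emph{balanced} for a weight function $\lambda\ge0$ if $\lambda(A),\lambda(B)\le\frac23\lambda(V)$. Every tree decomposition has a bag $S$ such that all components of $H-S$ have weight at most $\frac12\lambda(V)$, and grouping these components gives a balanced separation $(A,S,B)$.

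A \emph{fractional independent set} is a function $\mu:V\to[0,1]$ with $\mu(e)\le1$ for all $e\in E$. The $\mu$-width of $H$ is the minimum over all tree decompositions of the largest weight of a bag. The \emph{adaptive width} $\adw(H)$ is the maximum of the $\mu$-width over all fractional independent sets. Exchanging the two optimizations, so that one decomposition has to serve all $\mu$, gives the \emph{fractional hypertree width}. We define the \emph{$\beta$-adaptive width} by
\[w(H):=\max_{\emptyset\ne E'\subseteq E}\adw\Big(\bigcup E',E'\Big).\]
Clearly $1\le w(H)\le|V|$. Deleting vertices, both from $V$ and from the edges, does not increase $\adw$ or $w$: extend $\mu$ by zero and restrict the bags. Adding singleton edges, on old or new vertices, does not increase them either. If $H$ is a graph of treewidth $\tau$, then $\mu\equiv\frac12$ shows $w(H)\ge(\tau+1)/2$.

Clauses are nonempty and contain each variable at most once. The size $|F|$ of a CNF formula counts its literal occurrences. Its \emph{neighborhood diversity} is the number of classes of the relation $N(u)\setminus\{v\}=N(v)\setminus\{u\}$ on its incidence graph. We say that $F$ \emph{has type} $H$ if its variables can be partitioned into nonempty \emph{modules} $X_v$, $v\in V$, such that the variable sets of its clauses are exactly the sets $X_e:=\bigcup_{v\in e}X_v$, $e\in E$. Such a formula has neighborhood diversity at most $|V|+|E|$. Conversely, if $F$ has type $H$ and neighborhood diversity $k$, then merging modules that occur in the same clauses gives a type with at most $k$ vertices and at most $k$ edges. This only deletes vertices of $H$, so it does not increase $w$.

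A DNNF is a circuit of $\land$- and $\lor$-gates over literals and constants in which the children of every $\land$-gate have disjoint sets of variables below them. We write $\var(g)$ for the variables below $g$. Size counts gates and wires, and it does not increase when variables are set to constants. The \emph{compilation exponent} $\ce(H)$ is the infimum of all $c$ such that the formulas $F$ of type $H$ have DNNFs of size $O(|F|^c)$, where the constant may depend on $H$ and $c$.

\section{Statement of the Main Results and Tools}

We begin with a lower bound that holds for every type.

\begin{theorem}\label{thm:lower}
For every hypergraph $H$ and all sufficiently large $n$ there is a CNF formula of type $H$, with size at most $n$ and clauses of length at most $\log n$, all of whose DNNFs have size at least $n^{w(H)}/(\log n)^{O(1)}$. The hidden constant depends on $H$. In particular, $\ce(H)\ge w(H)$.
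\end{theorem}

For example, cubic expanders give an exponent that is linear in the neighborhood diversity. Our central result limits how far Theorem~\ref{thm:lower} can be improved for any type.

\begin{theorem}\label{thm:upper}
Let $F$ be a CNF formula of type $H$, size $n$ and neighborhood diversity $k$, and let $w=w(H)$. Then $F$ has a DNNF of size $2^{O(k^2)}n^{O(w\sqrt{\log 2w})}$, where the hidden constants are absolute.
\end{theorem}

\begin{corollary}\label{cor:dichotomy}
For every class $\mathcal H$ of hypergraphs the following are equivalent.
\begin{itemize}
\item There are a function $f$ and a constant $c$ such that every formula $F$ with a type in $\mathcal H$ and neighborhood diversity $k$ has a DNNF of size at most $f(k)|F|^c$.
\item $\mathcal H$ has bounded $\beta$-adaptive width.
\end{itemize}
\end{corollary}

As functions of $w$, both exponents are optimal up to constant factors.

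\begin{theorem}\label{thm:tight}
There are hypergraphs $H$ with arbitrarily large $w=w(H)$ and $\ce(H)=\Omega(w\sqrt{\log w})$. There are also hypergraphs $H$ with arbitrarily large $w(H)$ and $\ce(H)\le2w(H)$.
\end{theorem}

Finally, the compilable side of Corollary~\ref{cor:dichotomy} reaches beyond the width measures discussed in the introduction.

\begin{theorem}\label{thm:beyond}
For every $m$ there is a hypergraph of $\beta$-adaptive width at most $132$ and fractional hypertree width at least $m$.
\end{theorem}

We use three results from the literature. A \emph{bramble} in a graph is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge.

\begin{theorem}[\cite{SeymourT93}]\label{thm:bramble}
If every tree decomposition of a graph has a bag of size at least $\tau$, then the graph has a bramble such that every set meeting all its members has size at least $\tau$.
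\end{theorem}

\begin{theorem}[\cite{ChandranK06}]\label{thm:cube}
The $d$-dimensional hypercube $Q_d$ has treewidth $\Theta(2^d/\sqrt d)$.
\end{theorem}

\begin{theorem}[\cite{AroraRV09}]\label{thm:arv}
For every $\alpha>0$ there is an $\eta>0$ with the following property. Let $\mathbf A$ be a random subset of a set of $q\ge2$ points, and let $\rho(u,v)$ be the probability that exactly one of $u,v$ lies in $\mathbf A$. If the average of $\rho$ over all $q^2$ pairs is at least $\alpha$, then there are sets $P_1,P_2$ of at least $\eta q$ points each with $\rho(u,v)\ge\eta/\sqrt{\log q}$ for all $u\in P_1$, $v\in P_2$.
\end{theorem}

This is a special case of the structure theorem for well-spread unit $\ell_2^2$-representations in~\cite{AroraRV09}. Indeed, $\rho$ obeys the triangle inequality, and $4\rho$ is the squared distance between unit vectors with coordinates $\pm\sqrt{\Pr[\mathbf A=A]}$.

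\section{Hard Formulas of a Given Type}

A DNNF for a satisfiable function on a variable set $X$ can be brought into the following standard normal form at the cost of a factor $O(|X|)$, see~\cite{DarwicheM02}. All leaves are literals, all gates have at most two children, the children of an $\lor$-gate have the same variables, and the output has variable set $X$. A \emph{proof tree} starts at the output and contains one child of each of its $\lor$-gates and all children of each of its $\land$-gates. Its leaves spell out a model, and every model has a proof tree. Replacing the part below a gate $g$ by any other proof tree of $g$ gives a proof tree again. We write $\In(g)$ for the set of assignments to $\var(g)$ that satisfy $g$.

\subsection{Short clauses}

Let $H'=(V',E')$ be a hypergraph with $m$ edges, and let $\mu$ be a fractional independent set for which the $\mu$-width is $w:=\adw(H')$. For a large integer $t$, take modules $X_v$ of $\lfloor t\mu(v)\rfloor+1$ variables and let $X$ be their union. Then $|X_e|\le\ell:=t+|V'|$ for all $e\in E'$.

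Let $G$ be the graph on $X$ obtained by making every $X_e$ a clique. Given a tree decomposition of $G$, replace each bag by the set of those $v$ whose whole module it contains. This yields a tree decomposition of $H'$, because cliques lie in bags and intersections of subtrees are subtrees. Some new bag has weight at least $w$, so the original bag has at least $t\cdot w$ variables. By Theorem~\ref{thm:bramble} we can fix a bramble in $G$ that cannot be hit with fewer than $t\cdot w$ variables.

Choose sets $P_e\subseteq\{0,1\}^{X_e}$ by including every assignment independently with probability $\frac12$. Let $F'$ have one clause on $X_e$ excluding each assignment outside $P_e$. Put $s:=\ell+2$. We want the following properties.
\begin{enumerate}
\item[(a)] For no partition of $X_e$ into two parts does $P_e$ contain a product of $s$ assignments to the first part and $s$ assignments to the second.
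\item[(b)] $F'$ has at least $2^{|X|-m-1}$ models.
\end{enumerate}
Property (a) fails with probability at most $m2^\ell2^{\ell s}2^{-s^2}=m2^{-\ell-4}$. The fraction of assignments that are models has expectation $2^{-m}$ and is at most $1$, so (b) holds with probability at least $2^{-m-1}$. For large $t$ we can therefore fix a choice with both properties.

\begin{lemma}\label{lem:short}
For fixed $H'$ and large $t$, every DNNF for $F'$ has size at least $2^{t\cdot w}/t^{O(1)}$.
\end{lemma}
\begin{proof}
For a nonempty set $M$ of assignments to $Y\subseteq X$, let $\fix(M)$ be the union of those sets $X_e\cap Y$ on which $M$ has fewer than $s$ different restrictions. Then
\begin{equation}\label{eq:fix}|M|\le s^m2^{|Y|-|\fix(M)|}.\end{equation}
Suppose that a product of such sets $M_i$, over a partition of $X$ into sets $Y_i$, consists of models. Then
\begin{equation}\label{eq:noedge}\text{for $i\neq j$, no edge of $G$ joins $Y_i\setminus\fix(M_i)$ and $Y_j\setminus\fix(M_j)$.}\end{equation}
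Otherwise $M_i$ and $M_j$ would both have at least $s$ restrictions to some $X_e$, contradicting (a).

Consider a DNNF for $F'$ in normal form. Let $\Out(g)$ be the set of assignments to $X\setminus\var(g)$ that form a model with every element of $\In(g)$. Call $g$ \emph{large} if $\var(g)\setminus\fix(\In(g))$ contains a member of the bramble. Leaves are not large. The output is large, since otherwise (\ref{eq:fix}) would bound the number of models by $s^m2^{|X|-t\cdot w}$, contradicting (b) for large $t$.

Take a model $a$ and a proof tree for it. The tree contains a large gate $g$ none of whose children in the tree is large. Let $M$ be the product of $\Out(g)$ with the one or two sets $\In(g')$ for these children $g'$. Then $M$ consists of models and contains $a$.

Suppose that a member $B$ of the bramble avoids the sets $\fix(\cdot)$ of all factors of $M$. As $B$ is connected, (\ref{eq:noedge}) places it within the variables of a single factor. No child $g'$ is large, so this factor is $\Out(g)$. Since $g$ is large, there is also a member $B'\subseteq\var(g)\setminus\fix(\In(g))$. By (\ref{eq:noedge}) for $\Out(g)\times\In(g)$, the sets $B$ and $B'$ are disjoint and not joined by an edge, which is impossible.

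Hence the sets $\fix(\cdot)$ of the factors together hit the bramble, and (\ref{eq:fix}) gives $|M|\le s^{3m}2^{|X|-t\cdot w}$. Each gate gives rise to at most two products $M$, and these cover all models. The lemma now follows from (b), as $s$ and $|X|$ are $O(t)$.
\end{proof}

\subsection{Long clauses}\label{sct:long}

Adaptive width charges an edge for the total length of its modules, even if they all hold the same value. We now construct a type that profits from such copies. For $d\ge2$, let $H_d$ have the vertices $(u,i)$ with $u\in\{0,1\}^d$ and $i\in[d]$. Its edges are the \emph{hubs} $\{(u,1),\ldots,(u,d)\}$ and the \emph{links} $\{(u,i),(u',i)\}$, where $u'$ is $u$ with bit $i$ flipped.

\begin{lemma}\label{lem:cubewidth}
$w(H_d)=O(2^d/d)$.
\end{lemma}
\begin{proof}
Fix a set $E'$ of edges and a fractional independent set for it. Call a vertex \emph{live} if its hub is in $E'$. For a subcube $C$ with a set $I$ of $j$ free directions, consider the live vertices in $C\times I$. We show by induction on $j$ that they have a tree decomposition with bags of weight at most $\sum_{l=1}^j2^l/l$. For $j=0$ there are no such vertices. For $j\ge1$ their total weight is at most $2^j$, so those with some direction $i\in I$ have weight at most $2^j/j$. After removing these, no edge joins the two halves of $C$ along direction $i$. Join the decompositions of the halves by a tree edge and add the removed vertices to all bags.

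For $j=d$ the sum is $O(2^d/d)$. A vertex that is not live lies in at most one edge of $E'$, a link. Give each such link a bag of its own, attached to a bag containing its live vertex if it has one.
\end{proof}

We would like the hubs to express that their modules are equal, so that $H_d$ simulates $Q_d$. But a clause on all variables of a hub excludes only one assignment, and there are too many to exclude. We will see that it suffices to exclude the assignments that arise from mixing two correct ones.

Let $F$ be a satisfiable formula of type $Q_d$ whose modules $X_u$ have at most $\log n$ variables each. The module of $(u,i)$ consists of new variables $z_{u,i,\alpha}$ for $\alpha\in\{0,1\}^{X_u}$. For an assignment $a$ to the variables of $F$, let $a^*$ set $z_{u,i,\alpha}$ to $1$ exactly if $a$ restricts to $\alpha$ on $X_u$. Call $a^*$ \emph{intended} if $a$ is a model of $F$.

For an edge $e$ of $H_d$, let $P_e$ be the set of restrictions of intended assignments to the variables of $e$. An assignment whose restriction to every edge $e$ lies in $P_e$ is intended: the hubs force it to be of the form $a^*$, and the links force $a$ to satisfy $F$.

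A \emph{hybrid} of two assignments agrees on every variable with at least one of them. For each edge $e$, the formula $F^*$ has clauses on all variables of $e$ that exclude
\begin{itemize}
\item every hybrid of two elements of $P_e$ that is not itself in $P_e$, and
\item the all-zero assignment.
\end{itemize}
The second item only ensures that the type of $F^*$ is exactly $H_d$. We have $|P_e|\le n^2$. Each element of $P_e$ has at most $d$ ones, so two elements have at most $4^d$ hybrids. Clauses have length at most $dn$, and thus $|F^*|=O(n^5)$ for fixed $d$. All intended assignments satisfy $F^*$, but in general so do many others.

\begin{lemma}\label{lem:hybrid}
For fixed $d$, if $F^*$ has a DNNF of size $s$, then $F$ has one of size $O(sn\log n)$.
\end{lemma}
\begin{proof}
Bring the DNNF into normal form and choose a proof tree for every intended assignment. Let $D$ consist of the gates and wires used by these trees. It accepts all intended assignments, and it accepts only models of $F^*$. From now on, $\In$ and proof trees refer to $D$. Write $y[c]$ for the result of overwriting an assignment $y$ with a partial assignment $c$.

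We show the following by induction on $g$: \emph{if $y$ is intended and has a proof tree through $g$, then $y[c]$ is intended for every $c\in\In(g)$.} For a leaf, $y[c]=y$. For an $\land$-gate, overwrite the variables of the children one after the other. After each step the assignment is intended by induction and still has a proof tree through $g$.

For an $\lor$-gate, $c\in\In(g')$ for a child $g'$. By the definition of $D$, some intended $y'$ has a proof tree through $g'$, and $y'[c]$ is intended by induction. Now $y[c]$ is a hybrid of $y$ and $y'[c]$. It is accepted by $D$ and hence satisfies $F^*$. So its restriction to every edge $e$ lies in $P_e$, and $y[c]$ is intended.

At the output, this shows that $D$ accepts exactly the intended assignments. Replace each positive leaf $z_{u,1,\alpha}$ by the conjunction of literals describing $\alpha$ on $X_u$, and replace all other leaves by $1$. A proof tree of $a^*$ then accepts exactly $a$, so the new circuit computes $F$. It is also decomposable. Otherwise, both children of some $\land$-gate of $D$ would have a positive leaf from the same module $(u,1)$ below them. A proof tree through both leaves would give a model of $D$ with two ones in this module.
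\end{proof}

\section{Compiling Formulas of a Given Type}

Let $F$ have size $n$ and type $H=(V,E)$ with $|V|,|E|\le k$. Put $N:=n+1$ and $w:=w(H)$. Let $R_e$ be the set of assignments to $X_e$ excluded by the clauses on $X_e$.

We treat each module as a single variable. Its domain $D_v$ consists of the assignments to $X_v$ that occur in some $R_e$, together with one value that stands for all remaining assignments, if there are any. Then $|D_v|\le N$. Each value is recognized by a decision tree, and hence by a DNNF, of size $O(n)$ on $X_v$. In this section, assignments give values in $D_v$ to vertices $v$.

For an assignment $a$ defined on $C\subseteq e$, let $n_e(a,C)$ be the number of tuples in $R_e$ that agree with $a$ on $C$. We say that $C$ is \emph{matched} in $e$ if this number is positive. Subsets of matched sets are matched. So a single unmatched subset of $e$ proves that $a$ satisfies all clauses on $X_e$.

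The construction rests on a simple alternative. If $e$ is the union of two matched sets, then the restriction of $a$ to $e$ is described by two tuples of $R_e$, and $e$ behaves like a small table of allowed tuples. If it is not, then however we split $e$, one of the two sides is unmatched and can take sole responsibility for $e$. In this case we may ignore $e$ when choosing the split. Which case applies depends on $a$ and changes as we recurse. This is why all subsets of $E$ enter the width.

\subsection{The circuit}\label{sct:circuit}

Let $K\ge1$ be a parameter that we fix later. A \emph{plan} for $Z\subseteq V$ consists of a linear order of $Z$ and, for each $v\in Z$, one of the following instructions for drawing its value.
\begin{itemize}
\item Draw uniformly from $D_v$.
\item For a specified edge $e\ni v$ and a specified set $C\subseteq e$ of predecessors of $v$, draw a uniform tuple of $R_e$ among those that agree with the values already drawn on $C$, and copy its value at $v$. Abort if there is no such tuple.
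\end{itemize}
Let $T_Z$ be the set of assignments to $Z$ that some plan produces with probability at least $N^{-K}$. There are at most $k!(1+k2^k)^k$ plans, so $|T_Z|\le2^{O(k^2)}N^K$.

For all $W\subseteq U\subseteq V$, $J\subseteq E$ and $b\in T_W$, we define a gate $g(U,W,J,b)$ on the modules of $U\setminus W$. If $W=U$, it is a constant, which is $1$ exactly if under $b$ the set $e\cap U$ is unmatched in $e$ for every $e\in J$. Otherwise it is a disjunction over all choices of
\begin{itemize}
\item a partition $(A,S,B)$ of $U$ with $S\not\subseteq W$, for which we set $W_A:=(W\cap A)\cup S$ and $W_B:=(W\cap B)\cup S$,
\item a partition $(J_A,J_B)$ of $J$, and
\item an extension $b'$ of $b$ to $W\cup S$ whose restrictions $b_A$ to $W_A$ and $b_B$ to $W_B$ lie in $T_{W_A}$ and $T_{W_B}$.
\end{itemize}
Empty parts are allowed. The disjunct for such a choice is
\[g(A\cup S,W_A,J_A,b_A)\ \land\ g(B\cup S,W_B,J_B,b_B)\ \land\bigwedge_{v\in S\setminus W}\text{``$X_v$ has the value $b'(v)$''}.\]
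The output is $g(V,\emptyset,E,\emptyset)$.

\begin{lemma}\label{lem:sound}
This circuit is a DNNF of size $2^{O(k^2)}N^{2K}$ that accepts only models of $F$.
\end{lemma}
\begin{proof}
The sets $A\setminus W$, $B\setminus W$ and $S\setminus W$ partition $U\setminus W$, and the last one is nonempty. So the recursion terminates and the conjunctions are decomposable. There are $2^{O(k^2)}N^K$ gates $g(\cdot)$. Each has $2^{O(k^2)}N^K$ disjuncts, since $b$ and $b_A$ determine $b'$. The circuits for the values add $O(kN^2)$.

By induction, if $g(U,W,J,b)$ accepts $c$, then under $b\cup c$ the set $e\cap U$ is unmatched in $e$ for all $e\in J$. Indeed, it contains $e\cap(A\cup S)$ and $e\cap(B\cup S)$, one of which is unmatched. At the output this says that $c$ satisfies $F$.
\end{proof}

It remains to show that a small $K$ suffices to accept all models.

\subsection{Finding cheap separators}

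Let $G$ be a hypergraph on a vertex set $U$. For a linear order on a set $Z$, we write $Z_{<v}$ for the predecessors of $v$. A \emph{cost function} on $G$ gives a number $\kappa(v\mid Y)\in[0,1]$ for each $v\in U$ and $Y\subseteq U\setminus\{v\}$ such that
\begin{enumerate}
\item[(C1)] $\kappa(v\mid Y')\le\kappa(v\mid Y)$ whenever $Y'$ contains all neighbors of $v$ in $Y$, and
\item[(C2)] $\sum_{v\in f}\kappa(v\mid U_{<v})\le2$ for every linear order of $U$ and every edge $f$ of $G$.
\end{enumerate}
The cost $\kappa(Z)$ of a set $Z\subseteq U$ is the minimum of $\sum_{v\in Z}\kappa(v\mid Z_{<v})$ over all linear orders of $Z$.

We first round a fractional separator between two sets, following the idea of~\cite{Marx13}. The weight of a path includes both of its ends, and a single vertex counts as a path.

\begin{lemma}\label{lem:round}
Let $\kappa$ be a cost function on $G$, and let $x:U\to(0,\infty)$ satisfy $\sum_vx(v)\mu(v)\le\omega$ for all fractional independent sets $\mu$. Let $Y,Z\subseteq U$ be such that every path from $Y$ to $Z$ has $x$-weight at least $\delta>0$. Then some set $S$ with $\kappa(S)\le64\omega/\delta$ meets all these paths.
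\end{lemma}
\begin{proof}
For $v$ reachable from $Y$, let $h(v)$ be the least weight of a path from $Y$ to $v$, and let $I(v):=[h(v)-x(v),h(v)]$. For neighbors $u,v$ we have $h(v)\le h(u)+x(v)$ and vice versa. So $I(u)$ and $I(v)$ intersect, and $|h(u)-h(v)|\le\max(x(u),x(v))$. Moreover $0\in I(v)$ for $v\in Y$, and $h(v)\ge\delta$ for reachable $v\in Z$. Thus the intervals along any path from $Y$ to $Z$ cover $[0,\delta]$.

Let $\ell(v)$ be the power of two with $x(v)\le\ell(v)<2x(v)$. Order the reachable vertices by decreasing $\ell(v)$. Break ties by the parity of $\lfloor h(v)/\ell(v)\rfloor$, and then arbitrarily. Put the unreachable vertices last. For $r\in[0,\delta]$, let $S_r$ be the smallest set that contains all $v$ with $r\in I(v)$ and all earlier neighbors of its own elements. It meets every path from $Y$ to $Z$. With $c(v):=\kappa(v\mid U_{<v})$, property (C1) gives $\kappa(S_r)\le c(S_r)$.

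We claim that $v\in S_r$ implies $|h(v)-r|\le8\ell(v)$. There is a path from $v$ to some $v'$ with $r\in I(v')$ that is increasing in our order. Split it into maximal runs on which $\ell$ and the parity are constant. For each value $\ell\le\ell(v)$ there are at most two runs, and no larger value occurs. For consecutive vertices of a run, the integers $\lfloor h/\ell\rfloor$ differ by at most one and have the same parity, so they are equal. Hence $h$ varies by at most $\ell$ within the run. The step to the next run, or from $h(v')$ to $r$, adds at most another $\ell$. In total we get at most $4(\ell(v)+\ell(v)/2+\cdots)=8\ell(v)$.

For uniformly random $r$ it follows that $\Pr[v\in S_r]\le32x(v)/\delta$. By (C2), $c/2$ is a fractional independent set. So the expectation of $c(S_r)$ is at most $64\omega/\delta$.
\end{proof}

\begin{lemma}\label{lem:sep}
There are absolute constants $L$ and $\gamma\in(0,1)$ with the following property. Let $\adw(G)\le w$, let $\kappa$ be a cost function on $G$, and let $\lambda:U\to[0,\infty)$. Then $G$ has a separation $(A,S,B)$ with
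\[\kappa(S)\le Lw\sqrt{\log2w}\qquad\text{and}\qquad\lambda(A),\lambda(B)\le(1-\gamma)\lambda(U).\]
\end{lemma}
\begin{proof}
The case $\lambda(U)=0$ is trivial, so assume $\lambda(U)=1$. For every fractional independent set $\mu$, some separation that is balanced for $\lambda$ has $\mu(S)\le w$. By the minimax theorem, there is a random balanced separation $(\mathbf A,\mathbf S,\mathbf B)$ with $\mathbb E\,\mu(\mathbf S)\le w$ for all $\mu$ simultaneously. Put $x(v):=\Pr[v\in\mathbf S]+1/|U|$. Then
\begin{equation}\label{eq:x}\sum_vx(v)\mu(v)\le2w\quad\text{for every fractional independent set $\mu$.}\end{equation}

Let $\eta$ be given by Theorem~\ref{thm:arv} for $\alpha=0.02$, and put $\gamma:=\min(0.05,0.45\eta)$. Let $\delta:=\delta_0/\sqrt{\log2w}$, where $\delta_0\le1/200$ is a positive constant with $9\delta_0\sqrt{\log(400/\delta_0)+2}\le\eta$.

We will find sets $Y,Z$ of $\lambda$-weight at least $\gamma$ such that all paths between them have $x$-weight at least $\delta$. This suffices. Lemma~\ref{lem:round} then gives $S$ with $\kappa(S)\le128w/\delta$. Let $A$ be the union of the components of $G-S$ that meet $Y$, and let $B$ be the union of the others. Then $A$ avoids $Z$ and $B$ avoids $Y$.

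Let $M:=\{v\mid x(v)\ge\delta\}$. If $\lambda(M)\ge0.05$, take $Y=Z=M$. If not, and all components of $G-M$ have $\lambda$-weight at most $0.9$, then some union $Y$ of them has weight between $0.05$ and $0.9$, and we take $Z=U\setminus Y$. In both cases every path from $Y$ to $Z$ meets $M$. So assume that $G-M$ has a component $Q$ with $\lambda(Q)>0.9$.

\emph{Reducing the number of points.} Let the distance between two vertices of $Q$ be the least $x$-weight of a path in $Q$ joining them. Choose a maximal set $P\subseteq Q$ whose distinct points have distance more than $4\delta$. Map every $v\in Q$ to a point $p(v)\in P$ at distance at most $4\delta$.

We claim that $|P|\le4w/\delta$, and may assume $|P|\ge2$. From each point of $P$, follow a lightest path in $Q$ to another one until the weight first reaches $\delta$. These initial segments are induced paths of weight in $[\delta,2\delta)$. No two of them intersect or contain neighboring vertices, by the choice of $P$. Every edge of $G$ therefore meets their union in at most two vertices. So weight $\frac12$ on the union is a fractional independent set, and (\ref{eq:x}) gives $|P|\delta/2\le2w$.

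\emph{Finding two distant sets.} Let $\rho(u,v)$ be the probability that exactly one of $u,v$ is in $\mathbf A$. In that event, $\mathbf S$ meets every path between $u$ and $v$. Hence every such path has $x$-weight at least $\rho(u,v)$.

We always have $\lambda(Q\setminus\mathbf A)\ge0.9-\frac23\ge0.2$. Since $x<\delta$ on $Q$, we also have $\mathbb E\,\lambda(Q\cap\mathbf A)\ge0.9-\frac23-\delta\ge0.2$. Draw $u,v$ independently from $\lambda$ conditioned on $Q$. Then $\mathbb E\,\rho(u,v)\ge2\cdot0.2\cdot0.2$, and so $\mathbb E\,\rho(p(u),p(v))\ge0.08-8\delta\ge0.04$.

Let $\nu$ be the distribution of $p(u)$. Take $\lfloor100|P|\nu(p)\rfloor$ copies of each $p\in P$, which gives between $99|P|$ and $100|P|$ points in all. A uniformly random copy has a distribution $\nu'$ on $P$ with $\nu(p)-1/(100|P|)\le\nu'(p)\le2\nu(p)$. In particular, $\nu$ and $\nu'$ have total variation distance at most $0.01$, so the average of $\rho$ over pairs of copies is at least $0.02$. Theorem~\ref{thm:arv} yields $P_1,P_2\subseteq P$ with $\nu(P_1),\nu(P_2)\ge\eta/2$ whose $\rho$-distance is at least
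\[\frac{\eta}{\sqrt{\log(400w/\delta)}}\ \ge\ \frac{\eta}{\sqrt{(\log(400/\delta_0)+2)\log2w}}\ \ge\ 9\delta.\]
The sets $Y:=p^{-1}(P_1)$ and $Z:=p^{-1}(P_2)$ have $\lambda$-weight at least $0.45\eta$ and $\rho$-distance at least $9\delta-8\delta=\delta$, as required.
\end{proof}

\subsection{Accepting all models}

Set $K:=(Lw\sqrt{\log2w}+1)/\gamma$ and fix a model $a$ of $F$. Matched sets now refer to $a$.

For $U\subseteq V$, call an edge $e$ \emph{critical in $U$} if $e\cap U$ is the union of two sets that are matched in $e$. Let $G_U$ be the hypergraph on $U$ whose edges are the singletons and the nonempty sets $e\cap U$ for $e$ critical in $U$. For $U\neq\emptyset$ we have $\adw(G_U)\le w$, by the remarks after the definition of $w$. Define $\kappa_U(v\mid Y)$ as the minimum of $1$ and of all numbers
\[\log_N\frac{n_e(a,C)}{n_e(a,C\cup\{v\})},\]
where $e\ni v$ is critical in $U$, $C\subseteq e\cap Y$, and $C\cup\{v\}$ is matched in $e$.

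\begin{claim}\label{clm:cost}
$\kappa_U$ is a cost function on $G_U$. If $Z\subseteq U'\subseteq U$, then $\kappa_{U'}(Z)\le\kappa_U(Z)$. If $\kappa_U(Z)\le K$, then $a|_Z\in T_Z$.
\end{claim}
\begin{proof}
All sets $C$ in the definition consist of neighbors of $v$ in $G_U$, which gives (C1). For (C2), let $e$ be critical and let $v_1<\dots<v_j$ form a set that is matched in $e$. Choosing $C=\{v_1,\ldots,v_{i-1}\}$ for $v_i$, the sum telescopes, and we get $\sum_i\kappa_U(v_i\mid U_{<v_i})\le\log_N|R_e|\le1$. Two such sets cover $e\cap U$.

An edge that is critical in $U$ is critical in $U'$, which gives the second statement. For the third, take an optimal order of $Z$ and the choices that attain the minima. They form a plan that produces $a|_Z$ with probability at least $N^{-\kappa_U(Z)}$.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $W\subseteq U\subseteq V$ with $\kappa_U(W)\le K$, and let $e\cap U$ be unmatched in $e$ for all $e\in J$. Then the gate $g(U,W,J,a|_W)$ accepts $a$. In particular, the output accepts $a$.
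\end{lemma}
\begin{proof}
The gate exists by Claim~\ref{clm:cost}. We use induction on $|U\setminus W|$, the case $W=U$ being immediate.

Fix an order of $W$ that attains $\kappa_U(W)$. Let $\lambda(v):=\kappa_U(v\mid W_{<v})$ for $v\in W$, and let $\lambda$ be zero elsewhere, so that $\lambda(U)\le K$. Apply Lemma~\ref{lem:sep} to $G_U$, $\kappa_U$ and $\lambda$ to get $(A,S,B)$. If $S\subseteq W$, move one vertex of $U\setminus W$ into $S$. This raises the cost of $S$ by at most $1$, so $\kappa_U(S)\le\gamma K$ in any case.

Order $W_A$ by first listing $S$ optimally and then listing $W\cap A$ in the order of $W$. A vertex $v\in W\cap A$ has no neighbor in $B$. So all of its neighbors in $W_{<v}$ still precede it, and by (C1) it contributes at most $\lambda(v)$. Therefore
\[\kappa_{A\cup S}(W_A)\le\kappa_U(W_A)\le\gamma K+(1-\gamma)K=K,\]
and the same holds for $W_B$. By Claim~\ref{clm:cost}, $b':=a|_{W\cup S}$ is a legal choice.

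It remains to distribute $J$. If $e\in J$ is critical in $U$, then the unmatched set $e\cap U$ is contained in $A\cup S$ or in $B\cup S$, because $(A,S,B)$ is a separation of $G_U$. If $e$ is not critical, then $e\cap(A\cup S)$ and $e\cap(B\cup S)$ cannot both be matched. Either way, we can assign $e$ to a side on which it is unmatched. By induction, the corresponding disjunct accepts $a$.
\end{proof}

\section{Types of Unbounded Fractional Hypertree Width}\label{sct:example}

We modify the hypergraphs with which Marx~\cite{Marx11} separated adaptive width from fractional hypertree width. They consist of the branches of a tree and of short edges along its levels. Since our width allows the branches to be deleted, we merge every short edge with the branch above it.

Let $b:=10m$. For $i\in[m]$, \emph{level} $i$ consists of the nodes $(i,j)$ with $0\le j<b^i$, arranged in a cycle. We write $t+1$ for the successor of a node $t$ on its level. For $i\ge2$, the parent of $(i,j)$ is $(i-1,\lfloor j/b\rfloor)$. The hypergraph $L_m$ has these nodes as vertices. For each node $t$ it has an edge $e_t$ consisting of $t,t+1,t+2,t+3$ and all ancestors of $t$.

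\begin{lemma}\label{lem:fhw}
$L_m$ has fractional hypertree width at least $m$.
\end{lemma}
\begin{proof}
Any tree decomposition has a bag $S$ such that no component of $L_m-S$ contains more than half of level $1$. We need a fractional independent set with $\mu(S)\ge m$. Weight $\frac14$ on a single level is a fractional independent set, so we may assume that $S$ has at most $4m$ nodes on each level.

A \emph{gap} is an arc $[u,v]$ of a level whose ends lie in different components of $L_m-S$ and whose interior lies in $S$. Its interior has at least $3$ and at most $4m$ nodes. Level $1$ has a gap $[u_1,v_1]$, since more than half of it lies outside $S$. If $[u_i,v_i]$ is a gap on level $i<m$, then each of its ends has a child outside $S$, which lies in the same component as its parent. Between these two children we find a gap $[u_{i+1},v_{i+1}]$ made of children of nodes in $[u_i,v_i]$.

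The arc $[u_{i+1}-3,v_{i+1}]$ has at most $4m+5\le b$ nodes, so its nodes have at most two parents. Choose an interior node $s_i$ of $[u_i,v_i]$ different from these parents, and let $s_m$ be any interior node of the last gap. If $s_i$ and $s_j$ with $i<j$ were neighbors, then $s_i$ would be an ancestor of one of $s_j-3,\ldots,s_j$. But these nodes lie in or below $[u_{i+1}-3,v_{i+1}]$. Hence no two of $s_1,\ldots,s_m\in S$ are neighbors, and we can give weight $1$ to each.
\end{proof}

\begin{lemma}\label{lem:small}
$w(L_m)\le132$.
\end{lemma}
\begin{proof}
Fix a set $E'$ of edges and a fractional independent set $\mu$ for it, extended by zero to all nodes. Call a node \emph{light} if it and its ancestors have total weight at most $1$. If $e_t\in E'$, then $t$ and its ancestors are light.

\emph{Cheap downward paths.} Consider a uniformly random downward path from a node $t$ to level $m$. Its light nodes have total weight at most $1$, and so has its first node $z$ that is not light. A node of positive weight below $z$ must be one of $r+1,r+2,r+3$ for a light node $r$, and $r$ is not below $z$. So it is among the first three descendants of $z$ on its level. The expected weight of the path is thus at most $2+3\sum_{j\ge1}b^{-j}\le3$.

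Now shift every node of the path by one position, or every node by two. At $j$ levels below $t$, the shifted node equals any given descendant of $t$ with probability at most $b^{-j}$, and it leaves the subtree of $t$ with probability at most $2b^{-j}$. So each shifted path has expected weight at most $3+2\sum_{j\ge0}b^{-j}\le6$. Consequently, there is a downward path $\pi(t)$ from $t$ for which
\[C(t):=\{p,p+1,p+2\mid p\in\pi(t)\}\]
has weight at most $15$. We choose minimizing paths from the bottom up. Then, for $t$ above level $m$, the path $\pi(t)$ consists of $t$ followed by $\pi(t^\downarrow)$ for a child $t^\downarrow$.

\emph{Strips.} Let $s\ne s'$ be nodes on level $i$. If $i>1$, assume that the nodes of the arc $[s,s']$ have at most two parents. The \emph{strip} $\Sigma(s,s')$ contains, on each level from $i$ to $m$, the arc from the node of $\pi(s)$ up to but excluding the node of $\pi(s')$. Let $\Gamma$ be the set of light proper ancestors of nodes in $[s,s']$. Then $\mu(\Gamma)\le2$, so $S:=C(s)\cup C(s')\cup\Gamma$ has weight at most $32$.

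The set $S$ separates the strip from its complement. To see this, let $e_r\in E'$. We check that every node of $e_r\setminus S$ is on the same side as $r$.
\begin{itemize}
\item If one of $r+1,r+2,r+3$ is on the other side, then it lies in $C(s)\cup C(s')$.
\item An ancestor of $r$ on a level $\ge i$ that lies on neither $\pi(s)$ nor $\pi(s')$ is on the same side as all its descendants.
\item An ancestor of $r$ on a level $<i$ is outside the strip. If $r$ is inside, then this ancestor belongs to $\Gamma$.
\end{itemize}

\emph{The decomposition.} The set of all nodes splits into $\Sigma(s,s+1)$ and $\Sigma(s+1,s)$ for any $s$ on level $1$. A strip $\Sigma(s,s')$ with $s'\ne s+1$ splits into $\Sigma(s,s+1)$ and $\Sigma(s+1,s')$. A strip $\Sigma(s,s+1)$ either equals $\{s\}$ or splits into $\{s\}$ and $\Sigma(s^\downarrow,(s+1)^\downarrow)$.

Let $\lambda$ be a weight function of total weight $1$. If a node has weight more than $\frac13$, then removing it gives a balanced separation. Otherwise, repeatedly passing to the heavier part of the above splits leads to a strip or a single node of weight between $\frac13$ and $\frac23$. So for every $\lambda$ there is a balanced separation with $\mu(S)\le32$.

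The usual recursion now gives, for all $W\subseteq U$ with $\mu(W)\le99$, a tree decomposition of $U$ that has $W$ in its root bag. If $W=U$, one bag suffices. Otherwise, take a separation that is balanced for $\mu$ restricted to $W$, intersect it with $U$, and add a node of $U\setminus W$ to $S$. The root bag is $W\cup S$, of weight at most $132$. Recurse on $A\cup S$ with the set $(W\cap A)\cup S$, of weight at most $66+33$, and likewise on $B\cup S$.
\end{proof}

\section{Completing the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $E'\subseteq E$ attaining $w(H)$, and let $F'$ be the formula of Lemma~\ref{lem:short} for $(\bigcup E',E')$. To obtain type exactly $H$, add a new variable $y_v$ to every module, creating the module if $v\notin\bigcup E'$. Extend each clause for an edge $e\in E'$ by the positive literals $y_v$, $v\in e$. For each $e\in E$, add the clause that contains all variables of the modules of $e$ negatively. Setting all $y_v$ to $0$ turns the new formula into $F'$, so the bound of Lemma~\ref{lem:short} applies to it. Its size is $O(t2^t)$ and its clauses have length $t+O(1)$. Choose $t=\log n-\log\log n-O(1)$.
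\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
After merging modules we have $|V|,|E|\le k$, and $w$ has not increased. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, $F$ has a DNNF of size $2^{O(k^2)}(n+1)^{2K}$ with $K=O(w\sqrt{\log2w})$. Since now $w\le k$, this is at most $2^{O(k^2)}n^{2K}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Theorem~\ref{thm:upper} gives one direction. For the other, the formulas of a fixed type $H\in\mathcal H$ have bounded neighborhood diversity. So $\ce(H)\le c$, and Theorem~\ref{thm:lower} gives $w(H)\le c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Apply the construction of Section~\ref{sct:long} to the formulas that Theorem~\ref{thm:lower} gives for the type $Q_d$. For every $c>\ce(H_d)$, Lemma~\ref{lem:hybrid} provides DNNFs of size $O(n^{5c+1}\log n)$ for them. With Theorem~\ref{thm:cube}, it follows that
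\[\ce(H_d)\ge\frac{w(Q_d)-1}5=\Omega(2^d/\sqrt d).\]
For $w=w(H_d)$, Lemma~\ref{lem:cubewidth} gives $w\sqrt{\log2w}=O(2^d/\sqrt d)$. So $\ce(H_d)=\Omega(w\sqrt{\log w})$, and $w$ tends to infinity with $d$ by Theorem~\ref{thm:upper}.

For the second statement, take the complete graph $K_m$ with $m\ge2$. It has $w(K_m)\ge m/2$. Listing all satisfying tuples in $\prod_vD_v$ shows $\ce(K_m)\le m$.
\end{proof}

Theorem~\ref{thm:beyond} follows from Lemmas~\ref{lem:fhw} and~\ref{lem:small}.

\section{Connections to Join Queries with Negation}

The dichotomy of~\cite{BerkholzV25} concerns $\{\cup,\times\}$-circuits, which are DNNFs whose leaves assign a domain value to a variable. Our proofs extend it to queries with negation.

Consider a join query without projections or repeated relation symbols in which every variable occurs in a positive atom. Let $E^+$ and $E^-$ be the edges given by its positive and its negated atoms. Let $w$ be the maximum of $\adw(V,E^+\cup E')$ over all $E'\subseteq E^-$.

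\begin{corollary}
For every fixed query of this kind, the answers on a database of size $n$ have a $\{\cup,\times\}$-circuit of size $O(n^{cw\sqrt{\log2w}})$, where $c$ is an absolute constant. Some databases require size $n^{w-o(1)}$.
\end{corollary}
\begin{proof}
For the upper bound, let $R_e$ be the relation of the atom $e$, whatever its sign. In the circuit of Section~\ref{sct:circuit}, a positive edge of $J$ may be passed only to a side that contains it completely, and the constant gates check that it is matched. Under an answer, all subsets of a positive edge are matched. So positive edges are critical in every $U$. Hence $\adw(G_U)\le w$, and the separations in Lemma~\ref{lem:complete} never split a positive edge. The rest of the proof is unchanged, and constants can be propagated away.

For the lower bound, use the sets $P_e$ of Lemma~\ref{lem:short} for a hypergraph $(V,E^+\cup E')$ that attains $w$. Give positive atoms the relation $P_e$, give negated atoms in $E'$ its complement, and leave the remaining relations empty. Replacing each leaf of a circuit for the answers by a conjunction of literals yields a DNNF for $F'$.
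\end{proof}

The decomposition used by this circuit depends on the individual answer. In this sense it carries out for all such queries the idea of combining several variable orders that was proposed in~\cite{FriskK26}, although with a loss in the exponent that rules out fine-grained conclusions.

\section{Conclusion}

We have determined for which classes of types the parameterized lower bound of~\cite{Mengel16} persists: exactly those of unbounded $\beta$-adaptive width. For each single type, this width gives the optimal exponent up to a factor $O(\sqrt{\log2w})$, and that factor is needed for some types.

Two questions remain. First, our lower bounds also apply to deterministic DNNF, and thus to model counters based on exhaustive DPLL~\cite{HuangD05}, but the circuits of Theorem~\ref{thm:upper} are not deterministic. We do not know whether Corollary~\ref{cor:dichotomy} holds for deterministic DNNF. Second, the factor $2^{O(k^2)}$ makes our upper bound a parameterized one. It would be interesting to characterize the classes of types that have polynomial size DNNFs with no dependence on the neighborhood diversity.

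\begin{thebibliography}{99}
\small

\bibitem{AroraRV09} S.~Arora, S.~Rao, and U.~Vazirani. Expander flows, geometric embeddings and graph partitioning. \emph{J. ACM}, 56(2), 2009.

\bibitem{BerkholzV25} C.~Berkholz and H.~Vinall-Smeeth. Factorised representations of join queries: Tight bounds and a new dichotomy. arXiv:2503.20438.

\bibitem{BovaCMS15} S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky. On compiling CNFs into structured deterministic DNNFs. In \emph{SAT}, 2015.

\bibitem{BovaCMS16} S.~Bova, F.~Capelli, S.~Mengel, and F.~Slivovsky. Knowledge compilation meets communication complexity. In \emph{IJCAI}, 2016.

\bibitem{Capelli17} F.~Capelli. Understanding the complexity of \#SAT using knowledge compilation. In \emph{LICS}, 2017.

\bibitem{CapelliI24} F.~Capelli and O.~Irwin. Direct access for conjunctive queries with negations. In \emph{ICDT}, 2024. See also the extended version, arXiv:2310.15800.

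\bibitem{CarbonnelRZ20} C.~Carbonnel, M.~Romero, and S.~\v{Z}ivn\'y. Point-width and Max-CSPs. \emph{ACM Trans. Algorithms}, 16(4), 2020.

\bibitem{ChandranK06} L.~S. Chandran and T.~Kavitha. The treewidth and pathwidth of hypercubes. \emph{Discrete Math.}, 306(3), 2006.

\bibitem{Darwiche01} A.~Darwiche. Decomposable negation normal form. \emph{J. ACM}, 48(4), 2001.

\bibitem{DarwicheM02} A.~Darwiche and P.~Marquis. A knowledge compilation map. \emph{J. Artif. Intell. Res.}, 17, 2002.

\bibitem{FeigeHL08} U.~Feige, M.~Hajiaghayi, and J.~R. Lee. Improved approximation algorithms for minimum weight vertex separators. \emph{SIAM J. Comput.}, 38(2), 2008.

\bibitem{FriskK26} S.~Frisk and P.~Koutris. Conjunctive queries with negation: Beyond signed-acyclicity. arXiv:2610.03982.

\bibitem{GottlobP04} G.~Gottlob and R.~Pichler. Hypergraphs in model checking: Acyclicity and hypertree-width versus clique-width. \emph{SIAM J. Comput.}, 33(2), 2004.

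\bibitem{HuangD05} J.~Huang and A.~Darwiche. DPLL with a trace: From SAT to knowledge compilation. In \emph{IJCAI}, 2005.

\bibitem{Lanzinger26} M.~Lanzinger. FPT iff PTIME for homomorphism problems on sparse-incidence and bounded-independence patterns. arXiv:2609.21840.

\bibitem{Marx11} D.~Marx. Tractable structures for constraint satisfaction with truth tables. \emph{Theory Comput. Syst.}, 48(3), 2011.

\bibitem{Marx13} D.~Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. \emph{J. ACM}, 60(6), 2013.

\bibitem{Mengel16} S.~Mengel. Parameterized compilation lower bounds for restricted CNF-formulas. In \emph{SAT}, 2016. arXiv:1604.06715.

\bibitem{SchoellV26} A.~T. Schoell and H.~Vinall-Smeeth. A tractable circuit map for join queries. arXiv:2612.46474.

\bibitem{SeymourT93} P.~D. Seymour and R.~Thomas. Graph searching and a min-max theorem for tree-width. \emph{J. Combin. Theory Ser. B}, 58(1), 1993.

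\bibitem{ZhaoFOK24} H.~Zhao, A.~Z. Fan, X.~Ouyang, and P.~Koutris. Conjunctive queries with negation and aggregation: A linear time characterization. arXiv:2310.05385.

\end{thebibliography}
\end{document}
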